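# On MMSE and MAP Denoising Over an Arbitrary Dictionary: Dimension-Free Oracle Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Bernoulli–Gaussian model of sparse representations, a natural reference for any denoiser is the oracle that is told which atoms are active. Turek, Yavneh, Protter and Elad showed that over a unitary dictionary, for every measurement, the MMSE and MAP errors are within a factor of about $2\ln(1/G)$ of the oracle's. Here $G$ depends only on the atom probabilities and the signal-to-noise ratio. In this work we remove the assumption on the dictionary. For every dictionary, of any size, redundancy and coherence, and for every measurement, the MMSE denoising error is at most $1+4\ln(1+6/G)$ times the oracle's. The constant 4 is optimal, and MAP admits no bound of this kind. We also treat the average case, which that work left open. If each atom is active with probability at least $P$, the factor is at most $2+0.484\ln(1/P)$, for every dictionary and every noise level. The constant $0.484$ cannot be replaced by $0.427$.

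**Keywords:** Sparse representations, MMSE, MAP, Redundant dictionary, Oracle, Determinantal point process

## 1. Introduction

Denoising is the recovery of a signal $w\in\mathbb R^n$ from $y=w+v$, where $v$ is white Gaussian noise of variance $\sigma^2$. Sparse representation modeling assumes that $w=Dx$, where $D\in\mathbb R^{n\times m}$ is a known dictionary and $x$ has a small support $S$. Once $x$ is given a prior, three estimators suggest themselves. The oracle uses the true support, the Maximum A-posteriori Probability (MAP) estimator uses the most probable one, and the Minimum-Mean-Squared-Error (MMSE) estimator averages over all of them.

How much is lost by not knowing the support? Turek, Yavneh, Protter and Elad [1] answered this for a unitary $D$, where the problem separates into scalar ones (see also [2]). Suppose that atom $i$ is active with probability $P_i$, with a Gaussian coefficient of variance $\sigma_x^2$, and let

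$$G=\min_i\frac{P_i}{1-P_i}\cdot\frac{1}{\sqrt{1+\sigma_x^2/\sigma^2}} .$$

Their main result [1, Theorem 4] states that, given any $y$, the MMSE error is at most $1+r^\star$ times the oracle's, where

$$r^\star=\max_{s\ge0}\frac{2s}{1+Ge^s},\qquad r^\star\le 2\ln\frac1{4G}\quad\text{for } G<\frac1{4e^2}.$$

They prove a similar bound for MAP. The value $r^\star$ is attained when the $P_i$ are equal, so the room for improvement lies in the assumption on $D$.

Later work on these estimators has considered the analysis model [3] and approximation algorithms [4]. The guarantees that we know of for non-unitary dictionaries are of three kinds.

- Pursuit algorithms come within a logarithmic factor of the oracle under restricted isometry or coherence conditions [5, 6].
- Exponential weights and related Bayesian procedures satisfy prediction bounds without such conditions [7, 8, 9]. Their benchmark is $\sigma^2$ times the dimension of the model, which can be much larger than the Bayesian oracle's error.
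- For large i.i.d. random dictionaries, the limiting MMSE is known exactly [10, 11].

All of these hold on average or with high probability, whereas the bound of [1] holds for each $y$.

In the present work we extend the bound of [1] to all dictionaries, still for each $y$ and still relative to the oracle's exact error. The leading constant becomes 4 instead of 2, and we show that this is unavoidable. The error is measured on the signal $w$, which in the unitary case is the same as measuring it on $x$. We give a separate bound for the error in $x$. We then show that the MAP bound does not extend, and we bound the average case independently of the noise level.

The main proof draws two supports from the posterior, gives a few of their atoms to both, and redistributes the others. The shared atoms are chosen by a determinantal distribution, using an identity that Dereziński, Liang and Mahoney [12] developed for experimental design.

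Section 2 presents the model and the estimators. Section 3 develops the tools for handling pairs of supports, Section 4 contains the performance bounds, and Section 5 concludes.

## 2. Background

### 2.1. The Signal Model

We use the model of [1], including its extension to atom-dependent variances. The dictionary has unit-norm columns $d_1,\dots,d_m$ and is otherwise arbitrary. The indices enter $S$ independently, with probabilities $P_i\in(0,1)$. Given $S$, the coefficients $x_i$, $i\in S$, are independent $\mathcal N(0,\sigma_i^2)$ variables with $\sigma_i>0$, and the others vanish. The noise is independent of $x$.

Ratios of errors do not change under a common rescaling, so we take $\sigma=1$. Define

$$\rho_i=\sigma_i^2,\qquad a_i=\sigma_id_i,\qquad \lambda_i=\frac{P_i}{1-P_i},\qquad G_i=\frac{\lambda_i}{\sqrt{1+\rho_i}},$$

and let $G=\min_iG_i$ and $P=\min_iP_i$. When all the $\rho_i$ equal $\rho$, we write $c^2=\rho/(1+\rho)$.

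We identify a set with its indicator vector. Products and quotients of vectors are taken entrywise, and $\theta^B=\prod_{i\in B}\theta_i$. For $\theta\in[0,\infty)^m$ let

$$C(\theta)=I+\sum_i\theta_ia_ia_i^T,\qquad Z(\theta)=\det C(\theta),$$

$$\phi(\theta)=\tfrac12\,y^TC(\theta)^{-1}y,\qquad \ell_i(\theta)=\theta_i\,a_i^TC(\theta)^{-1}a_i .$$

Since $y\mid S\sim\mathcal N(0,C(S))$, the posterior of the support is

$$\pi(S)\propto\lambda^S\,Z(S)^{-1/2}e^{-\phi(S)}. \tag{1}$$

We write $E_y$ for expectation given $y$.

### 2.2. The Oracle, MAP and MMSE Estimators

Given $y$ and $S$, the signal is Gaussian with covariance $I-C(S)^{-1}$ and mean

$$\hat w_S=y-\xi_S=\sum_{i\in S}(a_i^T\xi_S)\,a_i,\qquad\text{where }\xi_S=C(S)^{-1}y. \tag{2}$$

This is the oracle estimate. The MMSE estimate is $\hat w^{MMSE}=E_y\hat w_S$. As in [1], the MAP estimate is $\hat w_S$ for the support that maximizes $\pi$.

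### 2.3. Estimator Performance

Let $\mathrm{MSE}(\hat w)=E_y\|\hat w-w\|^2$. The oracle's error is

$$MSE_1=E_y\operatorname{trace}\big(I-C(S)^{-1}\big)=\sum_iE_y\,\ell_i(S)\le n. \tag{3}$$

Any estimate that depends only on $y$ has error $MSE_1+E_y\|\hat w-\hat w_S\|^2$. Thus $\mathrm{MSE}(\hat w^{MMSE})=MSE_1+MSE_2$, with

$$MSE_2=E_y\|\xi_S-E_y\xi_S\|^2=\tfrac12E_y\|\xi_S-\xi_T\|^2, \tag{4}$$

where $S$ and $T$ are independent draws from $\pi$. Our goal is to bound $r=MSE_2/MSE_1$. For a unitary $D$, this is exactly the ratio studied in [1].

## 3. Pairs of Supports in a General Dictionary

### 3.1. A Determinantal Distribution

Let $V(B)$ be the Gram determinant of $\{a_i\}_{i\in B}$, with $V(\emptyset)=1$. Expansion in principal minors gives

$$Z(\theta)=\sum_B\theta^BV(B). \tag{5}$$

Hence $\mu_\theta(B)=\theta^BV(B)/Z(\theta)$ is a probability distribution on sets of atoms. The properties below are known, and we learned the third from [12]. We include their short proofs.

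**Lemma 1.** *Let $B\sim\mu_\theta$.*

1. *$\Pr(i\in B)=\ell_i(\theta)$.*
2. *For every positive vector $\tau$, $\ \ln\dfrac{Z(\theta)}{Z(\theta/\tau)}\le\sum_i\ell_i(\theta)\ln\tau_i$.*
3. *Let $\theta\in[0,1]^m$. Let $R$ contain each $i$ with probability $\theta_i$, independently of the other indices and of $B$. Then $E\,C(R\cup B)^{-1}=C(\theta)^{-1}$.*

**Proof.** By (5), $\Pr(i\in B)=\theta_i\,\partial\ln Z/\partial\theta_i=\ell_i(\theta)$. Also $Z(\theta/\tau)/Z(\theta)=E[1/\tau^B]$, so the second claim follows from the first by Jensen's inequality.

For the third claim,

$$\Pr(R\cup B=S)=\sum_{B\subseteq S}\frac{\theta^BV(B)}{Z(\theta)}\,\theta^{S\setminus B}\prod_{j\notin S}(1-\theta_j)=\Pr(R=S)\,\frac{Z(S)}{Z(\theta)} .$$

Therefore $E\,C(R\cup B)^{-1}=E[\operatorname{adj}C(R)]/Z(\theta)$. Every minor of $C(\theta)$ is affine in each $\theta_i$, because $a_ia_i^T$ has rank one. By independence, $E\operatorname{adj}C(R)=\operatorname{adj}C(\theta)=Z(\theta)C(\theta)^{-1}$. $\Box$

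### 3.2. Midpoints and Their Splits

The *midpoint* of two supports is $\theta=(S+T)/2\in\{0,\frac12,1\}^m$, and we call $(S,T)$ a *split* of $\theta$. Let $\Delta=\{i:\theta_i=\frac12\}$. There are $2^{|\Delta|}$ splits, and $\langle\cdot\rangle_\theta$ denotes the uniform average over them. Under this average, each of $S$ and $T$ has the law of the set $R$ in Lemma 1.

We first show that if two supports give distant estimates, then their midpoint fits the data better than they do on average.

**Lemma 2.** *For every split $(S,T)$ of $\theta$,*

$$\phi(S)+\phi(T)-2\phi(\theta)\ge\tfrac14\|\xi_S-\xi_T\|^2 .$$

**Proof.** Let $\xi=C(\theta)^{-1}y$. Completing the square and using $C(S)\succeq I$,

$$\phi(S)-y^T\xi+\tfrac12\xi^TC(S)\xi=\tfrac12(\xi-\xi_S)^TC(S)(\xi-\xi_S)\ge\tfrac12\|\xi-\xi_S\|^2 .$$

Add the same inequality for $T$. Since $C(S)+C(T)=2C(\theta)$, the left sides sum to $\phi(S)+\phi(T)-2\phi(\theta)$. The right sides sum to at least $\frac14\|\xi_S-\xi_T\|^2$. $\Box$

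The posterior (1) also contains a determinant, which may favor the splits over the midpoint. The next lemma limits this effect in terms of the quantities $\ell_i(\theta)$, however many atoms are involved.

**Lemma 3.** *Let $M(\theta)=\big\langle Z(\theta)/\sqrt{Z(S)Z(T)}\big\rangle_\theta$. Then*

$$\ln M(\theta)\le\tfrac12\sum_{i\in\Delta}\ell_i(\theta)\ln\big(2(1+\rho_i)\big).$$

**Proof.** For $i\in\Delta$ let $\tau_i=1+\rho_i/2$ and $\omega_i=1+\rho_i$. For the other indices let $\tau_i=\omega_i=1$.

The identity $\frac12\big(C(S)^{-1}+C(T)^{-1}\big)=C(S)^{-1}C(\theta)C(T)^{-1}$ gives

$$\frac{Z(\theta)}{Z(S)Z(T)}=\det\frac{C(S)^{-1}+C(T)^{-1}}2 .$$

The same holds with $S,T,\theta$ all divided by $\tau$, and this division can only increase the two inverses on the right. Hence

$$\frac{Z(\theta)}{\sqrt{Z(S)Z(T)}}\le\frac{\sqrt{Z(\theta)Z(\theta/\tau)}}{\sqrt{Z(S/\tau)Z(T/\tau)}} .$$

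By the Cauchy–Schwarz inequality and the symmetry between $S$ and $T$,

$$M(\theta)\le\sqrt{Z(\theta)Z(\theta/\tau)}\;\big\langle 1/Z(S/\tau)\big\rangle_\theta . \tag{6}$$

We average over the coordinates in $\Delta$ one at a time. With all the other coordinates fixed at nonnegative values, $Z$ depends on its $i$th argument $t$ as $Z_0(1+ts)$, where $0\le s\le\|a_i\|^2=\rho_i$. In (6), $t$ equals $0$ or $1/\tau_i$ with equal probability. Since $2\tau_i+\rho_i=2\omega_i$,

$$\frac12\Big(1+\frac1{1+s/\tau_i}\Big)=\Big(1+\frac s{2\tau_i+s}\Big)^{-1}\le\Big(1+\frac s{2\omega_i}\Big)^{-1}.$$

So replacing this random coordinate by the constant $\theta_i/\omega_i$ does not decrease the average. Doing so for all $i\in\Delta$ gives $\langle1/Z(S/\tau)\rangle_\theta\le1/Z(\theta/\omega)$. By Lemma 1(2) and $\omega_i/\tau_i\le2$,

$$2\ln M(\theta)\le\ln\frac{Z(\theta)}{Z(\theta/\omega)}+\ln\frac{Z(\theta/\tau)}{Z(\theta/\omega)}\le\sum_{i\in\Delta}\ell_i(\theta)\ln\omega_i+\ln2\sum_{i\in\Delta}\ell_i(\theta/\tau).$$

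Finally, let $J=\{i:\theta_i=1\}$. Since $C(\theta/\tau)^{-1}\succeq C(\theta)^{-1}$,

$$\sum_{i\in\Delta}\ell_i(\theta/\tau)=n-\operatorname{trace}\big(C(J)C(\theta/\tau)^{-1}\big)\le n-\operatorname{trace}\big(C(J)C(\theta)^{-1}\big)=\sum_{i\in\Delta}\ell_i(\theta).\qquad\Box$$

## 4. Performance Analysis

### 4.1. MMSE Performance Bound

A midpoint is not a support. Lemma 1 shows, however, that a random support matches its fit on average, and that the prior cost of this is paid only on a set $B$ whose expected size is comparable to the oracle's error. If $MSE_2$ were too large, this rounding would produce pairs of supports with total posterior probability above one. This is the idea behind our main theorem.

**Theorem 4.** *For every dictionary $D$ and every $y\in\mathbb R^n$,*

$$MSE_2\le4\sum_{i=1}^mE_y[\ell_i(S)]\,\ln\Big(1+\frac6{G_i}\Big). \tag{7}$$

*In particular, $r\le4\ln(1+6/G)$.*

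**Proof.** Draw $S$ and $T$ independently from $\pi$, and let $\theta$ be their midpoint. By (1), the law of $\theta$ is

$$\Pi(\theta)\propto2^{|\Delta|}\,W(\theta)\prod_i\lambda_i^{2\theta_i},\qquad W(\theta)=\Big\langle\frac{e^{-\phi(S)-\phi(T)}}{\sqrt{Z(S)Z(T)}}\Big\rangle_\theta . \tag{8}$$

Given $(S,T)$, draw $B\sim\mu_\theta$ and put $F=B\cap\Delta$. Let $\theta'$ be the midpoint obtained by raising the coordinates in $F$ from $\frac12$ to $1$. Almost surely $\theta_i>0$ on $B$, so $\theta'_i=1$ on all of $B$. By (5),

$$Z(\theta')\le2^{|F|}Z(\theta). \tag{9}$$

*Step 1: a large $MSE_2$ forces $W$ to increase.* Given $\theta$, the probability of a split is proportional to the expression averaged in (8). Hence

$$E_y\big[e^{\phi(S)+\phi(T)}\mid\theta\big]=\frac{M(\theta)}{Z(\theta)W(\theta)},$$

and Jensen's inequality gives

$$E_y[\phi(S)+\phi(T)\mid\theta]\le\ln M(\theta)-\ln Z(\theta)-\ln W(\theta). \tag{10}$$

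For $\theta'$, Jensen's inequality and the concavity of $\ln\det$ give

$$\ln W(\theta')\ge-2\langle\phi(S)\rangle_{\theta'}-\langle\ln Z(S)\rangle_{\theta'}\ge-2\langle\phi(S)\rangle_{\theta'}-\ln Z(\theta').$$

Given $\theta$ and $B$, the first member of a uniform split of $\theta'$ has the law of $R\cup B$ in Lemma 1(3). The average of $\langle\phi(S)\rangle_{\theta'}$ over $B$ is therefore $\phi(\theta)$, and

$$-2\phi(\theta)\le E_y[\ln W(\theta')+\ln Z(\theta')\mid\theta]. \tag{11}$$

Adding (10) and (11), and using (4) and Lemma 2, we obtain

$$\tfrac12MSE_2\le E_y\Big[\ln M(\theta)+\ln\frac{Z(\theta')}{Z(\theta)}+\ln\frac{W(\theta')}{W(\theta)}\Big]. \tag{12}$$

*Step 2: $W$ cannot increase much.* Let $\alpha_i=6/(6+G_i)$, and define

$$X=\frac{\Pi(\theta')\,\mu_{\theta'}(B)}{\Pi(\theta)\,\mu_\theta(B)}\;\alpha^F(1-\alpha)^{B\setminus F}.$$

The triple $(\theta',B,F)$ determines $(\theta,B)$. Summing over all such triples,

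$$E_yX\le\sum_{\theta'}\Pi(\theta')\sum_B\mu_{\theta'}(B)\sum_{F\subseteq B}\alpha^F(1-\alpha)^{B\setminus F}=1,$$

so $E_y\ln X\le0$. From (8) and the definition of $\mu_\theta$,

$$\frac{\Pi(\theta')}{\Pi(\theta)}=2^{-|F|}\lambda^F\,\frac{W(\theta')}{W(\theta)},\qquad\frac{\mu_{\theta'}(B)}{\mu_\theta(B)}=2^{|F|}\,\frac{Z(\theta)}{Z(\theta')} .$$

It follows that

$$E_y\ln\frac{W(\theta')}{W(\theta)}\le E_y\Big[\ln\frac{Z(\theta')}{Z(\theta)}+\sum_{i\in F}\ln\frac1{\lambda_i\alpha_i}+\sum_{i\in B\setminus F}\ln\frac1{1-\alpha_i}\Big]. \tag{13}$$

*Step 3: comparison with the oracle.* By Lemmas 3 and 1(1),

$$E_y\ln M(\theta)\le E_y\sum_{i\in F}\ln\sqrt{2(1+\rho_i)} .$$

Substituting this, (13) and (9) into (12) yields

$$\tfrac12MSE_2\le E_y\Big[\sum_{i\in F}\ln\frac{4\sqrt2}{G_i\alpha_i}+\sum_{i\in B\setminus F}\ln\frac1{1-\alpha_i}\Big].$$

Since $4\sqrt2<6$, the term of index $i$ in either sum is at most $\ln(1+6/G_i)$. Using Lemma 1(1) again,

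$$\tfrac12MSE_2\le\sum_iE_y[\ell_i(\theta)]\ln(1+6/G_i).$$

Now $C(\theta)^{-1}\preceq2C(S)^{-1}$ and $C(\theta)^{-1}\preceq2C(T)^{-1}$, so $\ell_i(\theta)\le\ell_i(S)+\ell_i(T)$. This proves (7). The bound on $r$ follows from (3). $\Box$

**Corollary 5.** *For every dictionary and every measurement,*

$$\mathrm{MSE}(\hat w^{MMSE})\le\Big(1+4\ln\Big(1+\frac6G\Big)\Big)\,\mathrm{MSE}(\hat w^{Oracle}).$$

**Proof.** The left side equals $(1+r)MSE_1$. $\Box$

### 4.2. The Error in the Representation

When $D$ is not unitary, the error in $x$ differs from the error in $w$. In this subsection all the $\rho_i$ equal $\rho$. Let $Q=D^TD+I/\rho$, let $Q_S$ be its principal submatrix on $S$, and write $\|u\|_Q^2=u^TQu$.

The oracle estimate $\hat x_S$ minimizes $\frac12\|y-Dx\|^2+\frac1{2\rho}\|x\|^2$ over the vectors supported on $S$. The minimum value is $\phi(S)$, and the error covariance is $Q_S^{-1}$. The counterpart of $r$ is therefore

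$$r_x=\frac{\frac12E_y\|\hat x_S-\hat x_T\|^2}{E_y\operatorname{trace}Q_S^{-1}} .$$

Here it is enough to compare $S$ with $S\cup T$, a familiar device in the analysis of variable selection. We also use Wielandt's inequality [13, Section 7.4]: if $H$ is positive definite with condition number at most $\kappa$, and $q^Tq'=0$, then

$$|q^THq'|\le\frac{\kappa-1}{\kappa+1}\sqrt{q^THq\cdot q'^THq'} .$$

**Theorem 6.** *Let $\eta_-$ and $\eta_+$ be the smallest and largest eigenvalues of $c^2Q=(1-c^2)I+c^2D^TD$. For every $y$,*

$$r_x\le\frac{4\eta_+}{\eta_-(\eta_++\eta_-)}\ln\Big(1+\frac1G\Big)\le\frac4{\eta_-}\ln\Big(1+\frac1G\Big).$$

**Proof.** Let $U=S\cup T$, $u_S=\hat x_U-\hat x_S$ and $u_T=\hat x_U-\hat x_T$. By the minimizing property, $\phi(S)-\phi(U)=\frac12\|u_S\|_Q^2$. Adding an atom multiplies $Z$ by at most $1+\rho$, so (1) gives

$$\pi(S)\,e^{\|u_S\|_Q^2/2}\le\pi(U)\,G^{-|T\setminus S|}.$$

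Fix $T$ and sum over $S$. The pair $(U,T\setminus S)$ determines $S$, so the sum is at most $(1+1/G)^{|T|}$. Jensen's inequality then yields

$$E_y\|u_S\|_Q^2\le2\ln(1+1/G)\,E_y|S|,$$

and the same holds for $u_T$.

Regard $u_S$ and $u_T$ as vectors indexed by $U$. By the normal equations, $Q_Uu_S$ vanishes on $S$ and $Q_Uu_T$ vanishes on $T$. These two vectors are thus orthogonal. Wielandt's inequality with $H=Q_U^{-1}$ and $\kappa=\eta_+/\eta_-$ gives

$$\frac{\eta_-}{c^2}\|\hat x_S-\hat x_T\|^2\le\|u_S-u_T\|_Q^2\le\frac{2\eta_+}{\eta_++\eta_-}\big(\|u_S\|_Q^2+\|u_T\|_Q^2\big).$$

Take expectations, and use $\operatorname{trace}Q_S^{-1}\ge\sum_{i\in S}1/Q_{ii}=c^2|S|$. $\Box$

For a unitary dictionary this reads $r\le2\ln(1+1/G)$, which has the leading term of [1]. For every dictionary, $\eta_-\ge1-c^2$.

### 4.3. Tightness of the Bounds

Is the passage from 2 to 4 necessary? A square dictionary of equally correlated atoms shows that it is, and also that the factor $1/\eta_-$ is needed.

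**Theorem 7.** *For every $\varepsilon>0$ there exist a square invertible dictionary and constants $c_0<1$ and $G_0>0$ with the following property. Whenever the atoms share one probability and one variance, with $c\ge c_0$ and $G\le G_0$, some measurement $y$ satisfies*

$$r\ge(4-\varepsilon)\ln\frac1G\qquad\text{and}\qquad r_x\ge\frac{4-\varepsilon}{\eta_-}\ln\frac1G .$$

**Proof.** Choose $n\ge2$, $\nu\in(0,1)$ and $1<K<\frac{1+\nu}{1-\nu}$ such that

$$A:=2K(1-\nu)(1-1/n)>4-\varepsilon .$$

This is possible because $2(1+\nu)\to4$ as $\nu\to1$. Then choose $c_0\in(0,1)$ such that

$$\delta:=1-K\,\frac{1-c_0^2\nu}{1+c_0^2\nu}>0 .$$

Let $D$ be an $n\times n$ matrix with $D^TD=(1-\nu)I+\nu\mathbf 1\mathbf 1^T$. For $G<1$, define $y$ by $D^Ty=\beta\mathbf 1$, where $c^2\beta^2=2K\ln(1/G)$.

Put $\gamma=c^2\nu$ and $f(k)=k/(1+(k-1)\gamma)$. For a support of size $k$,

$$Z(S)=(1+\rho)^k(1-\gamma)^{k-1}\big(1+(k-1)\gamma\big),\qquad\|y\|^2-2\phi(S)=c^2\beta^2f(k).$$

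By (1), its posterior probability is proportional to

$$t_k=\frac{G^{\,k-Kf(k)}}{\sqrt{(1-\gamma)^{k-1}(1+(k-1)\gamma)}} .$$

For $k\ge2$ we have $f(k)-1\le(k-1)\frac{1-\gamma}{1+\gamma}$. Hence

$$t_0/t_1=G^{K-1},\qquad t_k/t_1\le(1-\nu)^{-n/2}\,G^{(k-1)\delta}\quad(k\ge2).$$

As $G\to0$, the posterior therefore tends to the uniform distribution on the $n$ singletons, uniformly in $c\ge c_0$.

On a singleton, the oracle's error equals $c^2$, both in $w$ and in $x$. On any support, both errors are at most $n/(1-\nu)$. So the denominators of $r$ and $r_x$ are $c^2(1+o(1))$. For $i\ne j$,

$$\|\hat x_{\{i\}}-\hat x_{\{j\}}\|^2=2c^4\beta^2,\qquad\|\hat w_{\{i\}}-\hat w_{\{j\}}\|^2=2c^4\beta^2(1-\nu).$$

Keeping only these pairs in the numerators shows that $r$ and $(1-\nu)r_x$ are both at least $(A-o(1))\ln(1/G)$. Since $\eta_-=1-\gamma\ge1-\nu$, both claims follow. $\Box$

Note that for any fixed $P$, the conditions on $c$ and $G$ hold once the noise is weak enough.

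### 4.4. MAP Performance

In the unitary case, the MAP error is at most $1+2\ln(1/G)$ times the oracle's when $G<1/e$ [1, Theorem 6]. No such statement holds for general dictionaries, even in the plane.

**Proposition 8.** *Fix a common probability $P<\frac12$ and a common variance $\rho$. The ratio $\mathrm{MSE}(\hat w^{MAP})/MSE_1$ is unbounded over dictionaries and measurements in $\mathbb R^2$.*

**Proof.** Let $y=(0,t)^T$. Since $\lambda=P/(1-P)<1$, we can choose $\epsilon\in(0,1)$ with $\lambda e^{\rho\epsilon^2t^2/2}<1$. Let $D$ consist of $N$ copies of each of the two atoms $(\pm\sqrt{1-\epsilon^2},\epsilon)^T$.

From $C^{-1}\succeq2I-C$ we get $\phi(\emptyset)-\phi(S)\le|S|\rho\epsilon^2t^2/2$. Also $Z(S)\ge1$. Thus $\pi(S)<\pi(\emptyset)$ for every nonempty $S$, and $\hat w^{MAP}=0$ for every $N$.

Let $\mathcal A$ be the event that at least $NP/2$ copies of each atom are active. The prior probability of its complement is exponentially small in $N$. The likelihood $Z(S)^{-1/2}e^{-\phi(S)}$ always lies between $e^{-t^2/2}/(1+N\rho)$ and $1$, so $\pi(\mathcal A)\to1$ as $N\to\infty$. On $\mathcal A$,

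$$C(S)\succeq NP\rho\,\mathrm{diag}(1-\epsilon^2,\epsilon^2),$$

so $\hat w_S\to y$ uniformly. Hence $\liminf_N\mathrm{MSE}(\hat w^{MAP})\ge t^2$, while $MSE_1\le2$. As $t$ is arbitrary, the claim follows. $\Box$

A single support can nevertheless suffice. If $T$ is drawn from $\pi$, then by (4) the estimate $\hat w_T$ has error $MSE_1+2MSE_2$. By Theorem 4, this is at most $1+8\ln(1+6/G)$ times the oracle's error.

### 4.5. The Average Case

The worst-case factor grows without bound as the noise vanishes, even for a unitary dictionary. Bounding the average case was proposed as future work in [1]. Let $E$ denote expectation under the full model, and let

$$\bar r=\frac{E[MSE_2]}{E[MSE_1]} .$$

Then $1+\bar r$ is the ratio between the overall MMSE and oracle errors. The bound below involves neither the dictionary nor the variances. Its proof uses Gaussian integration by parts, as in Stein's work [14].

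**Theorem 9.**

1. *For every dictionary and all variances,*
$$\bar r\le\sqrt{\frac2{\pi e}}\,\ln\frac1P+1-P,\qquad\text{where }\sqrt{\frac2{\pi e}}=0.4839\ldots$$
2. *For a unitary dictionary with $P_i=P$ and $\rho_i=\ln(1/P)$,*
$$\lim_{P\to0}\frac{\bar r}{\ln(1/P)}=\operatorname{erf}(1)-\frac2{e\sqrt\pi}=0.4275\ldots$$

**Proof.** Let $p_S$ be the density of $\mathcal N(0,C(S))$, and define

$$f=\sum_S\Pr(S)\,p_S,\qquad f_i=\sum_{S\ni i}\Pr(S)\,p_S,\qquad\Lambda_i=\ln\frac{f_i}{P_if}\le\ln\frac1{P_i}.$$

Let $b_i$ be the indicator of $i\in S$, and let $z_i=a_i^T\xi_S$. Since $a_i^T\nabla p_S=-z_ip_S$,

$$a_i^T\nabla\Lambda_i=E_y[z_i]-E_y[z_i\mid b_i=1].$$

By (2), $\xi_S=y-\sum_ib_iz_ia_i$. By the Cauchy–Schwarz inequality, $E_y[b_iz_i^2]\ge E_y[b_iz_i]\,E_y[z_i\mid b_i=1]$. Therefore

$$MSE_2=-\sum_i\mathrm{Cov}_y(z_i,b_iz_i)\le\sum_iE_y[b_iz_i]\;a_i^T\nabla\Lambda_i .$$

We average over $y$ and integrate by parts for each fixed $S\ni i$. This is justified because $\Lambda_i$ is smooth and its gradient grows at most linearly. As $a_i^T\nabla(z_ip_S)=(\ell_i(S)-z_i^2)p_S$, we obtain

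$$E[MSE_2]\le\sum_iE\big[b_i\,(z_i^2-\ell_i(S))\,\Lambda_i\big]. \tag{14}$$

For $i\in S$, the determinant lemma gives $Z(S\setminus\{i\})/Z(S)=1-\ell_i(S)$. In particular $\ell_i(S)\le1$, so

$$(z_i^2-\ell_i(S))\,\Lambda_i\le(z_i^2-\ell_i(S))_+\ln\frac1{P_i}+(-\Lambda_i)_+ . \tag{15}$$

Given $S\ni i$, we have $z_i\sim\mathcal N(0,\ell_i(S))$. A standard normal variable $\zeta$ satisfies $E(\zeta^2-1)_+=\sqrt{2/(\pi e)}$, and thus

$$E\big[b_i(z_i^2-\ell_i(S))_+\big]=\sqrt{2/(\pi e)}\;E\,\ell_i(S). \tag{16}$$

We turn to the last term in (15). Since $\phi(S)\le\phi(S\setminus\{i\})$,

$$p_S\ge\sqrt{1-\ell_i(S)}\;p_{S\setminus\{i\}}\ge(1-\ell_i(S))\,p_{S\setminus\{i\}} .$$

By the independence of the prior,

$$P_if-f_i=(1-P_i)\sum_{S\ni i}\Pr(S)\big(p_{S\setminus\{i\}}-p_S\big)\le(1-P_i)\sum_{S\ni i}\Pr(S)\,\ell_i(S)\,p_{S\setminus\{i\}} .$$

Using $\ln t\le t-1$,

$$E\big[b_i(-\Lambda_i)_+\big]=\int f_i\Big(\ln\frac{P_if}{f_i}\Big)_+\le\int(P_if-f_i)_+\le(1-P_i)\,E\,\ell_i(S). \tag{17}$$

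Combining (14)–(17) with $E[MSE_1]=\sum_iE\,\ell_i(S)$ and $P_i\ge P$ proves the first claim.

For the second claim, the coordinates $\beta=d_i^Ty$ are independent. An atom is active with posterior probability $g$, where $1-g=1/(1+Ge^{c^2\beta^2/2})$. It contributes $c^2g$ to $MSE_1$ and $c^4\beta^2g(1-g)$ to $MSE_2$. Given that it is active, $c^2\beta^2$ has the law of $\rho\zeta^2$. Hence

$$\frac{\bar r}\rho=E\,\frac{\zeta^2}{1+Ge^{\rho\zeta^2/2}} .$$

For $\rho=\ln(1/P)$ we have $\ln G=-\rho(1+o(1))$ as $P\to0$. By dominated convergence, the right side tends to $E[\zeta^2\mathbf 1\{\zeta^2<2\}]$, which is the stated value. $\Box$

For example, if all $P_i\ge0.1$, then the overall MMSE error is less than $3.02$ times the oracle's, for any dictionary and any noise level.

### 4.6. The Bounds – A Summary

The table lists the leading terms of the largest possible ratio to the oracle's error in $w$, as $G\to0$ or $P\to0$.

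| | Unitary dictionaries | All dictionaries |
|---|---|---|
| MMSE, worst $y$ | $2\ln(1/G)$ [1] | $4\ln(1/G)$ (Theorems 4 and 7) |
| MAP, worst $y$ | $2\ln(1/G)$ [1] | unbounded (Proposition 8) |
| MMSE, average | at least $0.427\ln(1/P)$ (Theorem 9) | at most $0.484\ln(1/P)$ (Theorem 9) |

## 5. Summary and Conclusions

We have shown that the near-oracle behavior of MMSE denoising does not depend on the dictionary being unitary, incoherent or of limited redundancy. In the worst case, allowing arbitrary dictionaries exactly doubles the leading constant of [1]. On average, the factor is bounded independently of the noise level, and its leading constant is less than 14% above one that a unitary dictionary already attains. MAP, which matches MMSE to leading order in the unitary case, has no comparable worst-case guarantee.

Two questions remain open. The first is the exact average-case constant, which lies between $0.427$ and $0.484$. The second is the exact worst-case constant at a fixed signal-to-noise ratio, since our construction approaches 4 only as that ratio grows. The bounds concern the exact MMSE estimator, and do not address the cost of computing it.

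## References

[1] J. S. Turek, I. Yavneh, M. Protter, M. Elad, On MMSE and MAP denoising under sparse representation modeling over a unitary dictionary, arXiv:1003.3984, 2010.

[2] M. Protter, I. Yavneh, M. Elad, Closed-form MMSE estimation for signal denoising under sparse representation modeling over a unitary dictionary, IEEE Trans. Signal Process. 58(7), 2010.

[3] J. S. Turek, I. Yavneh, M. Elad, On MAP and MMSE estimators for the co-sparse analysis model, Digital Signal Processing, 2014.

[4] D. Simon, J. Sulam, Y. Romano, Y. M. Lu, M. Elad, MMSE approximation for sparse coding algorithms using stochastic resonance, arXiv:1806.10171, 2018.

[5] E. Candès, T. Tao, The Dantzig selector: statistical estimation when $p$ is much larger than $n$, Ann. Statist. 35(6), 2007.

[6] Z. Ben-Haim, Y. C. Eldar, M. Elad, Coherence-based performance guarantees for estimating a sparse vector under random noise, arXiv:0903.4579, 2009.

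[7] P. Rigollet, A. B. Tsybakov, Sparse estimation by exponential weighting, arXiv:1108.5116, 2011.

[8] E. Arias-Castro, K. Lounici, Variable selection with exponential weights and $\ell_0$-penalization, arXiv:1208.2635, 2012.

[9] I. Castillo, J. Schmidt-Hieber, A. van der Vaart, Bayesian linear regression with sparse priors, arXiv:1403.0735, 2014.

[10] W. Huleihel, N. Merhav, Asymptotic MMSE analysis under sparse representation modeling, arXiv:1312.3417, 2013.

[11] G. Reeves, H. D. Pfister, The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact, arXiv:1607.02524, 2016.

[12] M. Dereziński, F. Liang, M. W. Mahoney, Bayesian experimental design using regularized determinantal point processes, arXiv:1906.04133, 2019.

[13] R. A. Horn, C. R. Johnson, Matrix Analysis, 2nd ed., Cambridge University Press, 2013.

[14] C. M. Stein, Estimation of the mean of a multivariate normal distribution, Ann. Statist. 9(6), 1981.
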